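# Feature selection in logistic regression can become harder as the signal grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for feature selection in logistic regression deteriorate with the norm $B$ of the regression vector, and it has been unclear whether this is the fault of the estimators. We determine how large the nonzero coefficients must be, relative to $B$, for exact recovery of at most $s$ features from $n$ independent samples. The design distribution is unknown and is either isotropic log-concave or a bounded Hölder perturbation of the standard Gaussian. Our bounds match up to logarithmic factors for all $B\ge1$ outside a polylogarithmic window around $n/s$. Below the window, the minimax threshold is $(nB)^{-1/2}$. Above it, the threshold can be larger by a power of $n$: for log-concave designs and noiseless labels, it is $\sqrt s/n+\min\{(s/n)^2,n^{-2/5}\}$. Hence, removing label noise can make feature selection harder for every method.

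## 1. Introduction

Feature selection with binary responses is usually based on penalized logistic likelihoods. The corresponding theory [3, 17, 22] involves the smallest eigenvalue of the Fisher information, which vanishes as the norm $B$ of the regression vector grows. This dependence also affects tuning. Li and Lederer [16] calibrate the $\ell_1$-penalty through $\ell_\infty$-tests, and they justify the constant in their tests for $B\approx0$. They ask whether this limitation stems from the $\ell_1$-penalty, and whether other estimators allow for constants that are valid more globally.

Recent work suggests that strong signals are harmless. The data become separable when $B$ exceeds the order $n/s$ [4, 5], but for Gaussian designs, the Euclidean error of the best estimator of the *direction* does not deteriorate [5, 6, 10, 19]. Feature selection, however, depends on individual coordinates. The results known to us that cover noiseless labels in random designs assume Gaussian predictors [20, 21, 23].

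In this paper, we determine the minimax threshold for feature selection over nonparametric classes of random designs, up to logarithmic factors and outside a polylogarithmic window around $B=n/s$. The threshold is not monotone in $B$. It improves until $B\approx n/s$, where it equals $\sqrt s/n$, and then it can jump:

- If the design density is only known to be within a constant factor of the Gaussian one and $s\le n^{2/3}$, it jumps to $s/n$.
- If the design is isotropic log-concave and $s\le n^{4/5}$, it becomes $\sqrt s/n+(s/n)^2$, so that there is a jump once $s\gg n^{2/3}$.

The difficulty with large regression vectors is therefore, in part, a property of the problem itself.

The proofs have two main ingredients. The lower bound hides a relevant feature in a perturbation of the design that is thinner than the uncertainty about the decision boundary. The upper bound uses stochastic gradient steps with complex multipliers, which cancel the bias caused by the nonlinear link. The resulting estimator is a theoretical device: it uses the parameters of the class, and it starts from an exhaustive search.

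Section 2 states the results, Section 3 illustrates them, and Section 4 lists open questions. All proofs are in the Appendix.

*Notation.* We write $[p]=\{1,\dots,p\}$ and $L=\log(np)$. The support of a vector is $\operatorname{supp}(\cdot)$, and $a_T$ is the vector $a$ with the entries outside $T$ set to zero. The standard normal densities on $\mathbb R$ and $\mathbb R^p$ are $\phi$ and $\phi_p$. The transpose $a^\top$ of a complex vector involves no conjugation.

## 2. Methodology

### 2.1. Model and assumptions

We observe $n$ independent copies $(x_i,y_i)$ of a pair $(x,y)\in\mathbb R^p\times\{-1,1\}$, $p\ge3$, with
$$
y=\operatorname{sign}(x^\top\theta+\zeta/B),\qquad \|\theta\|_2=1,\quad B\in[1,\infty],
$$
where $\zeta$ is standard logistic and independent of $x$. For finite $B$, this is logistic regression with regression vector $\beta^*=B\theta$. For $B=\infty$, the labels are noiseless. The target is $S=\operatorname{supp}(\theta)$, and the parameter space is
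$$
\Theta(s,\tau)=\Big\{\theta:\ \|\theta\|_2=1,\ |S|\le s,\ \min_{j\in S}|\theta_j|\ge\tau\Big\}.
$$

The law of $x$, which we call the design, is unknown. We restrict only its three-dimensional projections. For a $p\times3$ matrix $U$ with orthonormal columns, let $f_U$ be the density of $U^\top x$. Fix $K\ge1$ and $\alpha\in[0,1]$.

**Assumption 1 (Regularity).** For all $U$, it holds that $f_U(a)\le Ke^{-\|a\|_2/K}$ on $\mathbb R^3$, and $f_U(a)\ge1/K$ if $\|a\|_2\le1/K$.

**Assumption 2 (Smoothness).** For all $U$ and $|t|,|t'|\le1/K$,
$$
\int_{\mathbb R^2}\|a\|_2\,|f_U(t,a)-f_U(t',a)|\,\mathrm da\le K|t-t'|^\alpha .
$$

We denote the set of these designs by $\mathcal P_\alpha(K)$. No irrepresentability condition is imposed. Two subclasses are of particular interest:

- $\mathcal L$ consists of the log-concave designs that are isotropic, that is, have mean zero and identity covariance.
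- $\mathcal G_\alpha$ consists of the densities $g\phi_p$ with $|g-1|\le1/2$ and $|g(x)-g(x')|\le\|x-x'\|_2^\alpha$ for $x\neq x'$. For $\alpha=0$, the second condition is void.

**Lemma 1 (Examples).** *There is a numerical constant $K_0$ such that $\mathcal L\subset\mathcal P_1(K_0)$ and $\mathcal G_\alpha\subset\mathcal P_\alpha(K_0)$. More generally, a centered log-concave design belongs to $\mathcal P_1(K)$ with $K$ depending only on the extreme eigenvalues of its covariance.*

**Definition 1 (Selection threshold).** For a class $\mathcal P$ of designs, let
$$
\tau^*(\mathcal P,B)=\inf\Big\{\tau\in(0,1]:\ \inf_{\hat S}\ \sup_{P\in\mathcal P,\ \theta\in\Theta(s,\tau)}\Pr(\hat S\ne S)\le1/4\Big\},
$$
with the value $1$ if the set is empty. The inner infimum is over all, possibly randomized, estimators.

### 2.2. Slab-based support recovery

The informative samples lie near the decision boundary. We therefore work in a slab around a pilot hyperplane, as in margin-based learning [1]. We call the signal *moderate* if $B\le n/(sL^{26})$ and *strong* otherwise, and we set
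$$
h=\begin{cases}1/(BL^3)&\text{(moderate)},\\ sL^{28}/n&\text{(strong)},\end{cases}
\qquad m=\lceil nh/L^3\rceil,\qquad \eta=L^2/m .
$$

The main tool is the multiplier $W=2e^{\mathrm i\varphi}$, where $\varphi$ has density $(1+\cos\varphi)/(2\pi)$ on $[-\pi,\pi]$. It satisfies $EW=1$ and $EW^k=0$ for $k\ge2$. Thus,
$$
Ef(W)=f(0)+f'(0)\tag{1}
$$
for every $f$ that is holomorphic in a neighborhood of the closed disc of radius $2$. Given a set $T\subset[p]$, a batch of $m$ predictors $z_k$ with losses $\ell_k$, and independent copies $W_k$ of $W$, we consider the recursion
$$
\gamma^{0}=0,\qquad \gamma^{k}=\gamma^{k-1}-\eta\,W_k\,\ell_k'(z_k^\top\gamma^{k-1})\,(z_k)_T\qquad(k\in[m]).\tag{2}
$$

**Definition 2 (Slab estimator).**

1. Among the unit vectors with at most $s$ nonzero entries, let $v$ minimize the number of classification errors on the first $\lfloor n/2\rfloor$ samples.
2. Of the other samples, keep those with $|v^\top x_i|\le h$, and split them into batches of size $m$. With $M=I+(1/h-1)vv^\top$ and independent random signs $\sigma_i$, set
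$$
\begin{aligned}
z_i&=Mx_i, & \ell_i(t)&=e^{-y_it/2}&&\text{(moderate)},\\
z_i&=(I-vv^\top)x_i+\sigma_iv, & \ell_i(t)&=(t-y_i)^2/2&&\text{(strong)}.
\end{aligned}
$$
3. Start with $T=\operatorname{supp}(v)$, and repeat the following $\lceil L^2\rceil$ times. Run (2) on a new batch. On another new batch, compute $\hat G=\operatorname{Re}\sum_i\ell_i'(z_i^\top\gamma^m)z_i/m$. Add to $T$ the $s$ indexes outside $T$ with the largest $|\hat G_j|$, or all of them if fewer remain.
4. Run (2) on a new batch, and set $\hat\gamma=\operatorname{Re}\gamma^m$. Let $\hat\theta=M\hat\gamma/B$ for moderate signals and $\hat\theta=v+h\hat\gamma$ for strong signals.

If the batches run out, or if the signal is strong and $h^\alpha>L^{-3}$, set $\hat\theta=v$ instead. The estimator is $\hat S=\{j:|\hat\theta_j|\ge\tau/2\}$.

With real steps, the noise in all $|T|$ coordinates would pass through the nonlinear loss and could bias a single coordinate by an amount proportional to $|T|$. Identity (1) removes these terms at all orders. A related device is the imaginary Gaussian noise used for measurement errors [25]; another route to higher-order bias reduction is the iterated bootstrap [14]. Step 3 is a block version of fully corrective greedy selection [24]. For strong signals, the position within the slab acts as an almost uniform dither, which makes the model almost linear, as in [8, 15].

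**Theorem 1 (Support recovery).** *Let Assumptions 1 and 2 hold, $n\ge n_0(K)$, $s\ge1$, $\tau\le1$, and $\theta\in\Theta(s,\tau)$. The slab estimator satisfies $\hat S=S$ with probability at least $1-1/n$ if either*

*(a) $1\le B\le n/(sL^{26})$ and $\tau\ge L^{10}/\sqrt{nB}$; or*

*(b) $B>n/(sL^{26})$ and $\tau\ge L^{60}\{\sqrt s/n+(s/n)^{1+\alpha}\}$.*

Part (a) does not involve the smoothness of the design, and it requires a sample size that is only linear in $s$, up to logarithms. We have not optimized the powers of $L$.

### 2.3. Optimality

The next theorem is our main result. It shows that the term $(s/n)^{1+\alpha}$ is unavoidable. The parameter $d$ is the number of strong features in the construction.

**Theorem 2 (Hidden features).** *Let $n\ge n_0$ for a numerical constant $n_0$, $\alpha\in[0,1]$, and $s\le\min\{n,p\}$. Let $d$ be an even integer with $\log^2n\le d<s$, and suppose that*
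$$
B\ge\frac nd\log^7n,\qquad 0<\tau\le\min\Big\{\frac{(d/n)^{1+\alpha}}{\log^{35}n},\ \frac1{4\sqrt d}\Big\}.
$$
*Then, for every estimator $\hat S$, there are $\theta\in\Theta(s,\tau)$ and an isotropic design in $\mathcal G_\alpha$ such that $\Pr(\hat S\ne S)\ge1/2-1/n$. For $\alpha=1$, the design can also be taken log-concave.*

The idea is as follows. A coefficient of size $\tau$ tilts the decision boundary and changes the labels in a thin wedge. We leave the boundary untilted and instead perturb the design on its two sides, in such a way that the moments within each class agree with those of the tilted model to high order. The two models then differ only at scales below $d/n$. But with $d$ unknown coefficients, the boundary cannot be located to that precision. Moment matching along a hidden direction is familiar from statistical query lower bounds [7]. Here, the direction can be estimated consistently, and the bound applies to all estimators.

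Together with standard bounds for Gaussian designs, the two theorems determine the threshold.

**Theorem 3 (Minimax threshold).** *Let $\mathcal G_\alpha\subset\mathcal P\subset\mathcal P_\alpha(K)$, or let $\alpha=1$ and $\mathcal L\subset\mathcal P\subset\mathcal P_1(K)$. Suppose that $n\ge n_0(K)$ and $2\le s\le\min\{n,p/2\}$. In the following two ranges of $B$, it holds that $L^{-60}\psi\le\tau^*(\mathcal P,B)\le L^{60}\psi$.*

*(a) For $1\le B\le n/(sL^{26})$,*
$$
\psi=\frac1{\sqrt{nB}}.
$$

*(b) For $L^8n/s\le B\le\infty$,*
$$
\psi=\frac{\sqrt s}{n}+\min\Big\{\Big(\frac sn\Big)^{1+\alpha},\ n^{-\frac{1+\alpha}{3+2\alpha}},\ \sqrt{\frac Bn}\Big\}.
$$

The last two terms in the minimum appear because a unit vector has at most $\tau^{-2}$ entries of size $\tau$ or larger. They are inactive for $s\le n^{(2+2\alpha)/(3+2\alpha)}$.

## 3. Examples

Table 1 evaluates Theorem 3 for $p$ polynomial in $n$.

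**Table 1.** Selection thresholds up to logarithmic factors. "Just below" and "just above" refer to the ends of the two ranges in Theorem 3.

| Design | $s$ | $B=1$ | $B$ just below $n/s$ | $B$ just above $n/s$, up to $\infty$ |
|---|---|---|---|---|
| $\mathcal L$ | $n^{2/3}$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-2/3}$ |
| $\mathcal L$ | $n^{4/5}$ | $n^{-1/2}$ | $n^{-3/5}$ | $n^{-2/5}$ |
| $\mathcal G_0$ | $n^{1/3}$ | $n^{-1/2}$ | $n^{-5/6}$ | $n^{-2/3}$ |
| $\mathcal G_0$ | $n^{2/3}$ | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-1/3}$ |

In the last three rows, multiplying the regression vectors by a polylogarithmic factor can turn a solvable selection problem into an unsolvable one. In the second and fourth rows, noiseless labels are even less useful than labels with $B=1$.

These examples also bear on the question in [16]. Thresholding turns an $\ell_\infty$-error below $\tau/2$ into exact recovery. Hence, for $p$ polynomial in $n$ and fixed $\delta>0$, no estimator satisfies $\|\hat\theta-\theta\|_\infty\le C\sqrt{\log(p)/n}$ with high probability uniformly over $s$-sparse $\theta$, over $B$, and over $\mathcal L$ once $s\ge n^{3/4+\delta}$. The same holds over $\mathcal G_0$ once $s\ge n^{1/2+\delta}$. In these regimes, no choice of penalty or calibration yields a global constant, although the predictors in the construction are uncorrelated.

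The rates $n^{-1/3}$ and $n^{-2/5}$ are known from maximum score estimation in fixed dimension [9, 12], where they are caused by an unknown noise distribution. In our setting, the noise distribution is known, and they are caused by the other coefficients together with the unknown design.

## 4. Discussion

We have shown that the minimax difficulty of feature selection need not be monotone in the signal strength. Logistic noise spreads the effect of a feature over a region that is wide enough to be resolved. When the noise level falls well below $s/n$, this effect can be confounded with the design.

Several questions remain. Our bounds do not match inside the window around $B=n/s$, and the logarithmic factors are too large to guide practice. The slab estimator uses $s$, $B$, $\tau$, and $\alpha$, and its pilot is not computed in polynomial time, so an adaptive and efficient version would be of interest. Finally, Theorem 2 is a worst-case result in which the design is adapted to the boundary. It makes no claim about a known design.

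## References

[1] Awasthi, P., Balcan, M.-F., Long, P. (2017). The power of localization for efficiently learning linear separators with noise. *J. ACM* 63.

[2] Boucheron, S., Bousquet, O., Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

[3] Bunea, F. (2008). Honest variable selection in linear and logistic regression models via $\ell_1$ and $\ell_1+\ell_2$ penalization. *Electron. J. Stat.* 2.

[4] Candès, E., Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Ann. Statist.* 48.

[5] Chardon, H., Lerasle, M., Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

[6] Chen, J., Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

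[7] Diakonikolas, I., Kane, D., Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

[8] Dirksen, S., Mendelson, S. (2021). Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. *J. Eur. Math. Soc.* 23.

[9] Horowitz, J. (1993). Optimal rates of convergence of parameter estimators in the binary response model with weak distributional assumptions. *Econometric Theory* 9.

[10] Hsu, D., Mazumdar, A. (2024). On the sample complexity of parameter estimation in logistic regression with normal design. *COLT*.

[11] Ibragimov, I., Has'minskii, R. (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

[12] Kim, J., Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.

[13] Klivans, A., Long, P., Tang, A. (2009). Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *RANDOM*.

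[14] Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.* 50.

[15] Lewbel, A. (2000). Semiparametric qualitative response model estimation with unknown heteroscedasticity or instrumental variables. *J. Econometrics* 97.

[16] Li, W., Lederer, J. (2019). Tuning parameter calibration for $\ell_1$-regularized logistic regression. *J. Statist. Plann. Inference* 202.

[17] Loh, P.-L., Wainwright, M. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.* 45.

[18] Lovász, L., Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

[19] Matsumoto, N., Mazumdar, A. (2025). Learning sparse generalized linear models with binary outcomes via iterative hard thresholding. arXiv:2502.18393.

[20] Mazumdar, A., Sangwan, N. (2025). Exact recovery of sparse binary vectors from generalized linear measurements. arXiv:2502.16008.

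[21] Neykov, M., Liu, J., Cai, T. (2016). $L_1$-regularized least squares for support recovery of high dimensional single index models with Gaussian designs. *J. Mach. Learn. Res.* 17.

[22] Ravikumar, P., Wainwright, M., Lafferty, J. (2010). High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.* 38.

[23] Scarlett, J., Cevher, V. (2017). Limits on support recovery with probabilistic models: an information-theoretic framework. *IEEE Trans. Inform. Theory* 63.

[24] Shalev-Shwartz, S., Srebro, N., Zhang, T. (2010). Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optim.* 20.

[25] Stefanski, L., Cook, J. (1995). Simulation-extrapolation: the measurement error jackknife. *J. Amer. Statist. Assoc.* 90.

## Appendix A

### A.1. Proof of Lemma 1

For a design in $\mathcal G_\alpha$, we have $f_U=\bar g\phi_3$, where $\bar g(a)=Eg(Ua+(I-UU^\top)Z)$ and $Z\sim\phi_p$. The function $\bar g$ inherits the bounds and the Hölder condition from $g$. Both assumptions follow.

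Now consider a log-concave design. The density $f=f_U$ is log-concave. Isotropic log-concave densities on $\mathbb R^3$ are bounded below by a numerical constant on a ball of numerical radius around zero [18, Theorem 5.14], and they are bounded above by $Ce^{-c\|a\|_2}$ [13]. A linear change of variables gives Assumption 1. In particular, $f\le C$ everywhere and $f\ge c$ on a centered ball of radius $r$.

Let $|t|,|t'|\le r/8$, $t\neq t'$, and $\mu=2|t-t'|/r\le1/2$. The point $(t',(1-\mu)a)$ is a convex combination of $(t,a)$, with weight $1-\mu$, and a point of the ball. The same is true with $(t',a)$ in place of $(t,a)$. Log-concavity therefore yields
$$
\max\{f(t,a),f(t',a)\}\le(C/c)^\mu f(t',(1-\mu)a).
$$
Consequently,
$$
\int\|a\|_2\big(f(t,a)-f(t',a)\big)_+\mathrm da\le\Big(\frac{(C/c)^\mu}{(1-\mu)^{3}}-1\Big)\int\|a\|_2f(t',a)\,\mathrm da\le C'\mu .
$$
Exchanging $t$ and $t'$ gives Assumption 2. ∎

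### A.2. Proof of Theorem 1

In this section, $c,C>0$ depend only on $K$, and $n$ is so large that $L$ exceeds any given such constant. An event is *negligible* if its probability is at most $Ce^{-cL^2}$. A union of $(np)^C$ negligible events is negligible.

In case (b), $\tau\le1$ forces $s/n\le L^{-30}$. Thus, in both cases,
$$
h\le L^{-2},\quad nh\ge sL^{23},\quad Bh\ge L^{-3},\quad m\ge sL^{20},\quad \lambda:=L^6/\sqrt m\le L^{-4}.\tag{3}
$$
All sets $T$ in Definition 2 satisfy $|T|\le sL^3$.

**Lemma 2 (Pilot).** *With probability at least $1-1/(2n)$, it holds that $\|v-\theta\|_2\le h/L^3$.*

*Proof.* Let $\delta=\|v-\theta\|_2$. By Assumption 1, the wedge on which the classifiers $v$ and $\theta$ disagree has probability between $c\delta$ and $C\delta$, and $x^\top\theta$ has a bounded density. Hence, $|x^\top\theta|\ge c'\delta$ on at least half of the wedge's mass. The excess classification risk of $v$ is the integral of $\tanh(B|x^\top\theta|/2)$ over the wedge, so it is at least $c\delta\min\{1,B\delta\}$.

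The relative Vapnik–Chervonenkis inequalities [2, Theorem 5.1] state that, with probability $1-\varepsilon$, the frequencies among $N$ samples deviate from the probabilities by at most $C\sqrt{\Pr(A)q/N}+Cq/N$, uniformly over a class of sets $A$. Here, $q=\log(C\mathcal S/\varepsilon)$, and $\mathcal S$ is the shatter coefficient of the class at $2N$ points. We apply this to the sets on which an $s$-sparse classifier errs while $\theta$ does not, and vice versa. Then, $\mathcal S\le p^s(n+1)^s$. Since $v$ makes no more training errors than $\theta$,
$$
c\delta\min\{1,B\delta\}\le C\sqrt{\delta sL/n}+CsL/n .
$$
If $\delta>h/L^3$, then $\min\{1,B\delta\}\ge L^{-6}$, and the display gives $\delta\le CsL^{13}/n$. This contradicts (3). ∎

From now on, we condition on a pilot that satisfies this bound, and we set $\rho=v^\top\theta\in[1/2,1]$. If the signal is strong and $h^\alpha>L^{-3}$, then $\|v-\theta\|_\infty\le h^{1+\alpha}<\tau/2$, and the theorem follows. We exclude this case below.

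By Assumption 1, the slab has probability between $ch$ and $Ch$. The estimator uses at most $Cnh/L$ slab samples, so running out of batches is negligible by Chernoff's bound. We may thus work with an infinite sequence of independent samples from the slab, and $E$ refers to their law.

Let $U$ have first column $v$. In the slab, $U^\top x$ with its first coordinate divided by $h$ has a density at $(t,a)\in[-1,1]\times\mathbb R^2$ that is at most $Ce^{-\|a\|_2/K}$, and at least $c$ if $\|a\|_2\le1/(2K)$. For both definitions of $z$ and all unit vectors $a\in\mathbb R^p$, we deduce
$$
E(a^\top z)^2\ge c,\qquad Ee^{c|a^\top z|}\le C.\tag{4}
$$

Let $R(\gamma)=E\ell(z^\top\gamma)$ and $G=\nabla R$. Both losses are entire, satisfy $\ell''(0)\ge1/4$, and are bounded by $Ce^{|t|}$ together with their first three derivatives. By (4) and Hölder's inequality, $R$ is holomorphic in a ball of constant radius around $0\in\mathbb C^p$, and there $\nabla^2R(\gamma)$ is within $C\|\gamma\|_2$ of $\nabla^2R(0)$ in operator norm. Hence, there is a constant $r>0$ such that
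$$
\|\nabla^2R(\gamma)a\|_2\le C\|a\|_2,\qquad \operatorname{Re}\,\overline a^{\top}\nabla^2R(\gamma)a\ge c\|a\|_2^2\tag{5}
$$
for all $a,\gamma\in\mathbb C^p$ with $\|\gamma\|_2<4r$.

**Lemma 3 (Target in the slab).** *Let $\gamma^*=BM^{-1}\theta$ for moderate signals and $\gamma^*=(\theta/\rho-v)/h$ for strong signals. Then, $\|\gamma^*\|_2\le2L^{-3}$. Moreover, $b:=\|G(\gamma^*)\|_2$ is zero in the first case and at most $Ch^\alpha\le CL^{-3}$ in the second.*

*Proof.* In the first case, $\gamma^*=B(\theta-\rho v)+Bh\rho v$. The norm bounds in both cases thus follow from Lemma 2. In the first case, we also have $z^\top\gamma^*=x^\top\beta^*$, and the logistic model gives $E[ye^{-yx^\top\beta^*/2}\mid x]=0$. Hence, $b=0$.

In the second case, $\gamma^*\perp v$, and $v^\top G(\gamma^*)=0$ because of the independent sign. Write $t=v^\top x$. Then,
$$
y=\operatorname{sign}(t/h+V),\qquad V=z^\top\gamma^*+\zeta/(B\rho h).
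$$
Define $y'$ by replacing $t$ with an independent uniform variable on $[-h,h]$. Fix a unit vector $a\perp v$, and take $U$ with first column $v$ whose other two columns span a plane containing $a$ and $\gamma^*$. Passing from $y$ to $y'$ replaces $f_U(t,\cdot)$ with its average over $t\in[-h,h]$. Assumption 2 therefore gives $|E\,a^\top z(y-y')|\le Ch^\alpha$.

Next, $E[y'\mid z,\zeta]$ equals $V$ clipped to $[-1,1]$. The event $|V|>1$ is negligible by (4), $\|\gamma^*\|_2\le2L^{-3}$, and $Bh\ge L^2$. Since $\zeta$ is centered, Hölder's inequality gives
$$
|E\,a^\top z(y'-z^\top\gamma^*)|\le Ce^{-cL^2}\le h^\alpha .
$$
Adding the two bounds yields $|a^\top G(\gamma^*)|\le Ch^\alpha$. ∎

Let $\gamma(T)$ minimize $R$ over the real vectors of norm at most $r$ that are supported in $T$. Lemma 3 and (5) give $\|G(0)\|_2\le CL^{-3}$. By strong convexity,
$$
\|\gamma(T)\|_2\le CL^{-3},\qquad G(\gamma(T))_T=0 .
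$$

**Lemma 4 (Complex multipliers).** *Fix $T$ with $|T|\le sL^3$. Let $F$ be holomorphic and $1$-Lipschitz on $D=\{\gamma\in\mathbb C^T:\|\gamma-\gamma(T)\|_2<2r\}$. Outside a negligible event, recursion (2) satisfies $\|\gamma^m\|_2\le L^{-2}$ and*
$$
|F(\gamma^m)-F(\gamma(T))|\le CL^5/\sqrt m .
$$

*Proof.* **Step 1:** We compare (2) with the population map $\Phi(\gamma)=\gamma-\eta G(\gamma)_T$. By (5), $\Phi$ is a holomorphic contraction on $D$ with factor $1-c\eta$ and fixed point $\gamma(T)$. Fix $N\le m$. The functions $F_k=F\circ\Phi^{N-k}$ are holomorphic and $1$-Lipschitz on $D$. As long as the iterates stay in $D$,
$$
F(\gamma^N)-F(\Phi^N(0))=\sum_{k=1}^N\big\{F_k(\gamma^k)-F_k(\Phi(\gamma^{k-1}))\big\}.\tag{6}
$$
For $\|\gamma\|_2\le L^{-2}$ and $\|a\|_2\le r/2$, Cauchy's estimate gives
$$
|F_k(\gamma+a)-F_k(\gamma)-\nabla F_k(\gamma)^\top a|\le C\|a\|_2^2.\tag{7}
$$

**Step 2:** We bound a truncated version of (6). Let $I_k$ be the event that $\|\gamma^l\|_2\le L^{-2}$ for all $l<k$. On $I_k$, set $a_k=\nabla F_k(\gamma^{k-1})$ and $g_k=\ell_k'(z_k^\top\gamma^{k-1})(z_k)_T$, and define
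$$
A_k=\big\{\|z_k\|_\infty\le L^2,\ |z_k^\top\gamma^{k-1}|\le1,\ |a_k^\top (z_k)_T|\le L^2\big\}.
$$
Since $\|a_k\|_2\le1$, the complement of $A_k$ is conditionally negligible by (4). Let $\xi_k$ be the $k$th summand of (6) on $I_k\cap A_k$ and zero elsewhere.

On $I_k\cap A_k$, we have $|a_k^\top g_k|\le CL^2$ and $\eta^2\|g_k\|_2^2\le C\eta|T|L^6/m\le C\eta$. Thus, $\gamma^k\in D$, and (7) yields $|\xi_k|\le C\eta L^2$. The event $A_k$ does not involve $W_k$. Averaging over $W_k$ and using (1) gives the exact identity
$$
E_{W_k}F_k(\gamma^{k-1}-\eta W_kg_k)=F_k(\gamma^{k-1})-\eta\,a_k^\top g_k .
$$
On the other hand, by (7),
$$
F_k(\Phi(\gamma^{k-1}))=F_k(\gamma^{k-1})-\eta\,a_k^\top G(\gamma^{k-1})_T+O(\eta^2).
$$
Given the past, $a_k^\top(g_k-G(\gamma^{k-1})_T)$ has mean zero and bounded second moment. By the Cauchy–Schwarz inequality, its restriction to $A_k$ has mean at most $Ce^{-cL^2}\le\eta$ in modulus. Hence, $|E[\xi_k\mid\text{past}]|\le C\eta^2$. Azuma's inequality for the real and imaginary parts shows that, outside a negligible event,
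$$
\Big|\sum_{k\le N}\xi_k\Big|\le C\eta L^3\sqrt m+Cm\eta^2\le CL^5/\sqrt m.\tag{8}
$$

**Step 3:** We remove the truncation. Take a union bound over $N\le m$ and over $F$ and the $|T|$ coordinate functions. Outside a negligible event, (8) holds in all these cases, and $A_k$ holds whenever $I_k$ does. If $I_N$ holds, then (6) and (8) for the coordinate functions give
$$
\|\gamma^N\|_2\le2\|\gamma(T)\|_2+CL^5\sqrt{|T|/m}\le L^{-2},
$$
so that $I_{N+1}$ holds. By induction, all the events $I_N$ hold. We conclude from (6) and (8) with $N=m$, because $\|\Phi^m(0)-\gamma(T)\|_2\le e^{-cL^2}$. ∎

We apply Lemma 4 in every round, conditionally on the current set $T$. We use the coordinate functions, the function $\gamma\mapsto v^\top\gamma$, and the functions $G_j/C$ for $j\in[p]$.

Given $\gamma^m$, the summands of $\hat G_j$ are independent with mean $\operatorname{Re}G_j(\gamma^m)$. They have bounded second moments and are at most $CL^2$ outside a negligible event. Truncation and Hoeffding's inequality bound the error of their average by $CL^3/\sqrt m$. Thus, outside a negligible event,
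$$
\|\hat G-G(\gamma(T))\|_\infty\le\lambda\tag{9}
$$
in every round, and for the final set $T$,
$$
\|\hat\gamma-\gamma(T)\|_\infty\le\lambda,\qquad|v^\top(\hat\gamma-\gamma(T))|\le\lambda.\tag{10}
$$

**Lemma 5 (Forward selection).** *Suppose that (9) holds and that $|\gamma_j^*|\ge L(\lambda+b)$ for all $j\in S\setminus\operatorname{supp}(v)$. Then, the final set $T$ contains $S$, and $\|\gamma(T)-\gamma^*\|_2\le Cb$.*

*Proof.* The vector $\gamma^*$ is supported in $S\cup\operatorname{supp}(v)$. Consider a round in which $A=S\setminus T$ has $k\ge1$ elements. Set $\Delta=\gamma(T)-\gamma^*$, $g=G(\gamma(T))$, and $e(T)=R(\gamma(T))-R(\gamma^*)$. Since $\|\Delta\|_2\ge\sqrt kL(\lambda+b)$, strong convexity gives
$$
e(T)\ge c\|\Delta\|_2^2-b\|\Delta\|_2\ge c'kL^2\lambda^2.\tag{11}
$$
Since $g_T=0$, it also gives
$$
e(T)\le g_A^\top\Delta-c\|\Delta\|_2^2\le C\|g_A\|_2^2 .
$$
In particular, $\|g_A\|_2\ge4\lambda\sqrt k$.

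Let $A'$ contain the $k$ indexes outside $T$ with the largest $|\hat G_j|$. These indexes are added to $T$, and (9) yields
$$
\|g_{A'}\|_2\ge\|g_A\|_2-2\lambda\sqrt k\ge\|g_A\|_2/2 .
$$
By (5), the step from $\gamma(T)$ to $\gamma(T)-g_{A'}/C$ stays in the ball of radius $r$ and lowers $R$ by at least $c\|g_{A'}\|_2^2$. The next set $T'$ therefore satisfies $e(T')\le(1-c)e(T)$.

Initially, $e(T)\le C$. If the final set did not contain $S$, it would satisfy $e(T)\le Ce^{-cL^2}$, which contradicts (11) because $\lambda^2\ge1/n$. Finally, for $T\supset S$,
$$
c\|\Delta\|_2^2\le(g-G(\gamma^*))^\top\Delta\le b\|\Delta\|_2 .\qquad∎
$$

We can now finish the proof of Theorem 1.

In case (a), $b=0$ and $\lambda\le L^9\sqrt{B/n}\le B\tau/L$. Outside $\operatorname{supp}(v)$, we have $\gamma^*_j=B\theta_j$. Lemma 5 thus applies and gives $\gamma(T)=\gamma^*$. From $\hat\theta-\theta=M(\hat\gamma-\gamma^*)/B$, (10), and $|v_j|\le|\theta_j|+h$, we obtain
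$$
|\hat\theta_j-\theta_j|\le\frac\lambda B\Big(1+\frac{|v_j|}h\Big)\le\frac{2\lambda}B+\lambda L^3|\theta_j|\le\frac{2\tau+|\theta_j|}L .
$$

In case (b), $h\lambda\le L^{22}\sqrt s/n$ and $hb\le CL^{56}(s/n)^{1+\alpha}$, so that $\tau\ge L^2h(\lambda+b)$. Outside $\operatorname{supp}(v)$, we have $|\gamma_j^*|\ge|\theta_j|/h$. Lemma 5 and (10) give
$$
\|\hat\theta-\theta/\rho\|_\infty\le h(\lambda+Cb)\le\tau/L .
$$

In both cases, thresholding at $\tau/2$ returns $S$. ∎

### A.3. Proof of Theorem 2

In this section and the next, $c,C>0$ are numerical constants. We set $k=\lceil\log^2n\rceil$.

**Lemma 6 (Moving moments).** *Let $0<w\le1$ and $w_0=w/k^2$. There is a function $\kappa(t,u)$, polynomial in $t$ and twice continuously differentiable in $u$, that vanishes unless $u\in[w_0,w]$ and satisfies $\int\kappa(t,u)q(u)\,\mathrm du=q(t)$ for all polynomials $q$ of degree less than $k$. For $|t|\le w_0$, $i\le1$, and $j\le2$,*
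$$
|\partial_t^i\partial_u^j\kappa(t,u)|\le Ck^{15}w^{-1-i-j}.
$$

*Proof.* Let $q_0,\dots,q_{k-1}$ be the orthonormal polynomials for the weight $\varpi(u)=u^3(1-u)^3\mathbf 1_{[0,1]}(u)$. The kernel $\varpi(u)\sum_lq_l(t)q_l(u)$ reproduces the polynomials of degree less than $k$.

For such polynomials, Markov's inequality states that $\|q'\|\le2k^2\|q\|$ in the supremum norm on $[0,1]$. Hence, $|q_l|\ge\|q_l\|/2$ on an interval of length $1/(4k^2)$. This interval has weight at least $ck^{-8}$, and so $\|q_l\|\le Ck^4$. By the extremal property of the Chebyshev polynomial $T_k$, we also have $|q|\le T_k(1+8/k^2)\|q\|\le e^4\|q\|$ on $[-4/k^2,0]$.

For $t\in[-4/k^2,0]$, the derivatives of the kernel are therefore at most $Ck^{9+2i+2j}$. We now map $[0,1]$ affinely onto $[w_0,w]$. The preimage of $[-w_0,w_0]$ lies in $[-4/k^2,0]$, and the claim follows. ∎

**Lemma 7 (Information in a label).** *Let $x\sim\phi_p$, $0<\epsilon\le1/4$, and $B\ge4/\epsilon$. If $\bar\theta$ is a unit vector with $\|\theta-\bar\theta\|_2\le4\epsilon$, then $E\exp(-y\,x^\top\bar\theta/\epsilon)\le C\epsilon$.*

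*Proof.* Set $\bar u=x^\top\bar\theta$ and $\rho=\theta^\top\bar\theta\ge1/2$. Then, $y=\operatorname{sign}(\bar u+N)$, where $N=\{x^\top(\theta-\rho\bar\theta)+\zeta/B\}/\rho$. The variable $N$ is independent of $\bar u$ and satisfies $Ee^{|N|/\epsilon}\le C$. Moreover, $y\bar u\ge|\bar u+N|-|N|$ and $E[e^{-|\bar u+N|/\epsilon}\mid N]\le\epsilon$. ∎

We prove Theorem 2 in four steps. Set $\epsilon=c_1d/n$, where $c_1\le1/4$ is a numerical constant chosen in Step 3. Set $w=\epsilon/2$ and $w_0=w/k^2$. For large $n$, the assumptions of the theorem give
$$
B\ge4k^3/w,\qquad\tau\le w^{1+\alpha}/k^{17}.\tag{12}
$$

**Step 1: Two families of models.** For $\omega\in\{-1,1\}^{d/2}$, let $\vartheta_\omega$ be the unit vector supported in $[d]$ whose entries $2l-1$ and $2l$ are $(\sqrt{1-\epsilon^2}\pm\epsilon\omega_l)/\sqrt d$. With $e_j$ the $j$th basis vector, define
$$
\theta^0_\omega=\vartheta_\omega,\qquad\theta^1_\omega=\sqrt{1-\tau^2}\,\vartheta_\omega+\tau e_{d+1}.
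$$
Both vectors belong to $\Theta(s,\tau)$, and their supports are $[d]$ and $[d+1]$. Write $u=x^\top\vartheta_\omega$ and $\xi=x^\top e_{d+1}$. Under $\theta_\omega^\iota$, $\iota\in\{0,1\}$, the label is $\operatorname{sign}(u-a_\iota)$ with
$$
a_0=-\zeta/B,\qquad a_1=-(\tau\xi+\zeta/B)/\sqrt{1-\tau^2}.
$$
For $|\xi|\le2k$ and $|\zeta|\le k$, (12) gives $|a_0|,|a_1|\le w_0$ and $|a_1-a_0|\le Ck\tau$.

Choose an even, compactly supported $C^2$-function $\Psi$ that equals $-\sqrt{u^2+w^2}$ on $[-1,1]$ and satisfies
$$
|\Psi|,|\Psi'|\le C,\qquad\Psi''\le C,\qquad\int\Psi\phi=\int u^2\Psi\phi=0 .
$$
Such a function is obtained by applying a fixed cutoff and adding bounded multiples of two fixed even bump functions supported outside $[-1,1]$. On $[-w,w]$, we have $\Psi''\le-1/(3w)$. Set $g_1(u)=1+c_0\Psi(u)$, where $c_0$ is so small that $c_0|\Psi|$, $c_0|\Psi'|$, and $c_0\Psi''$ are at most $1/8$.

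Let $\chi:\mathbb R\to[0,1]$ be smooth with bounded first two derivatives, equal to one on $[-k,k]$, and zero outside $[-2k,2k]$. Define
$$
H_\pm(u,\xi)=\chi(\xi)\,E_\zeta\Big[\mathbf 1\{|\zeta|\le k\}\int_{a_1}^{a_0}g_1(t)\phi(t)\,\kappa(\pm t,\pm u)\,\mathrm dt\Big]
$$
and
$$
g_0(u,\xi)=g_1(u)+\frac{H_+(u,\xi)-H_-(u,\xi)}{\phi(u)}.
$$
Let $P_\omega^\iota$ be the law of $(x,y)$ for the design $g_\iota\phi_p$ and the parameter $\theta^\iota_\omega$.

We verify that these designs are admissible. For each $\xi$, the functions $H_+$ and $H_-$ have the same moments in $u$ of order less than $k$. Together with the choice of $\Psi$, this shows that $g_\iota\phi_p$ has total mass one, mean zero, and identity covariance.

Next, $\xi$ enters $H_\pm$ only through $\chi$ and $a_1$, where $a_1$ is affine in $\xi$ with slope at most $2\tau$ in modulus. Lemma 6, $\tau\le w$, and (12) thus give
$$
|\partial_\xi^i\partial_u^j(g_0-g_1)|\le Ck^{16}\tau w^{-1-j}\le(C/k)\,w^{\alpha-j}\qquad(i+j\le2).\tag{13}
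$$
Hence, $g_0-g_1$ is bounded by $Cw^\alpha/k$ and has Lipschitz constant at most $Cw^{\alpha-1}/k$. Its $\alpha$-Hölder constant is therefore at most $C/k$, and both designs belong to $\mathcal G_\alpha$.

Suppose now that $\alpha=1$. For $|u|\le w$, (13) gives $\partial_u^2g_0\le-c_0/(3w)+C/(kw)\le0$, and the other second derivatives are $O(1/k)$. For $|u|>w$, we have $g_0=g_1$. Thus, $\nabla^2g_\iota\preceq I/2$ everywhere. Since $g_\iota\ge1/2$,
$$
\nabla^2\log(g_\iota\phi_p)\preceq\nabla^2g_\iota/g_\iota-I\preceq0,
$$
so that both designs are log-concave.

**Step 2: The difference has vanishing moments.** With respect to $\phi_p$ times the counting measure, $P^\iota_\omega$ has the density $g_\iota\Pr_\zeta\{y(u-a_\iota)>0\}$. Define
$$
H(u,\xi)=\chi(\xi)g_1(u)\phi(u)\,E_\zeta\big[\mathbf 1\{|\zeta|\le k\}\big(\mathbf 1\{u>a_1\}-\mathbf 1\{u>a_0\}\big)\big],
$$
and set $D_{1}=H-H_+$ and $D_{-1}=H_--H$. On the support of $H_\pm$, the label under $\theta^0_\omega$ is $\pm1$ unless $|\zeta|\ge k$. The events $|\zeta|\ge k$ and $|\xi|>k$ have probability at most $Ce^{-k}$. Hence, the density of $P_\omega^1-P_\omega^0$ equals $D_y(u,\xi)/\phi(u)$, up to a remainder of $L^1$-norm at most $Ce^{-k}$.

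Fix $y$ and $\xi$, and write $D=D_y(\cdot,\xi)$. This function is bounded by $C$ and supported in $[-w,w]$. By Lemma 6, its moments of order less than $k$ vanish. For $Z\sim\phi_p$, let
$$
\Gamma(\omega,\omega')=E\Big[\frac D\phi(Z^\top\vartheta_\omega)\,\frac D\phi(Z^\top\vartheta_{\omega'})\Big].
$$
We always have $|\Gamma|\le C$. Call $\omega$ and $\omega'$ *close* if they differ in fewer than $d/8$ positions. If they are not close, then $\rho=\vartheta_\omega^\top\vartheta_{\omega'}$ lies in $[0,1-\epsilon^2/2]$, so that $\sigma=\sqrt{1-\rho^2}\ge w$. In this case,
$$
\Gamma(\omega,\omega')=\int\frac{D(u')}{\phi(u')}\int D(u)\,\frac1\sigma\,\phi\Big(\frac{u'-\rho u}\sigma\Big)\,\mathrm du\,\mathrm du'.
$$
We expand the Gaussian kernel around $u=0$. The terms of order less than $k$ integrate to zero. Fourier inversion gives $\|\phi^{(k)}\|_\infty\le\sqrt{k!}$, so the inner integral is at most $C(w/\sigma)^{k+1}/\sqrt{k!}$ in modulus. We conclude that
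$$
|\Gamma(\omega,\omega')|\le C/\sqrt{k!}+C\,\mathbf 1\{\omega,\omega'\text{ close}\}.\tag{14}
$$

**Step 3: The boundary cannot be located.** Draw $\omega$ uniformly, and then draw at most $n$ independent samples, each from $P^0_\omega$ or $P_\omega^1$ according to a fixed pattern. We show that every randomized function $\omega'$ of these samples satisfies
$$
\Pr(\omega,\omega'\text{ close})\le e^{-d/64}.\tag{15}
$$

Let $\bar\theta=(e_1+\dots+e_d)/\sqrt d$ and $\bar u=x^\top\bar\theta$. Define a reference law $Q$ through the design $g_1(\bar u)\phi_p$ and the label probabilities $Q(y\mid x)=1/(1+e^{-y\bar u/\epsilon})$. Bounding squared label probabilities by the probabilities themselves yields
$$
\int\Big(\frac{\mathrm dP_\omega^\iota}{\mathrm dQ}\Big)^2\mathrm dQ\le1+E\frac{(g_\iota-g_1(\bar u))^2}{g_1(\bar u)}+CEe^{-y\bar u/\epsilon}.
$$
Here, $x\sim\phi_p$, the function $g_\iota$ is evaluated at $(u,\xi)$, and $y$ is generated from $\theta^\iota_\omega$.

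The middle term is at most $C(\epsilon^2+w)$, because $g_1$ is Lipschitz, $\|\vartheta_\omega-\bar\theta\|_2\le2\epsilon$, and $g_0-g_1$ is bounded and vanishes for $|u|>w$. The last term is at most $C\epsilon$ by Lemma 7. Hence, the likelihood ratio of all samples has second moment at most $e^{Cn\epsilon}$, where $C$ does not depend on $c_1$.

If the samples are drawn from $Q$, then $\omega'$ is independent of $\omega$. By Hoeffding's inequality, the two are then close with probability at most $e^{-d/16}$. The Cauchy–Schwarz inequality bounds the left-hand side of (15) by $(e^{Cc_1d}e^{-d/16})^{1/2}$. Choosing $c_1\le1/(32C)$ proves (15).

**Step 4: Exchanging the samples one at a time.** Let $\mathbb M_i$ be the law of the data when $\omega$ is uniform, the first $i$ samples come from $P_\omega^1$, and the others come from $P_\omega^0$. Under $\mathbb M_{i-1}$ and $\mathbb M_i$, the samples other than the $i$th have the same joint law with $\omega$. Let $\Pi$ be the posterior of $\omega$ given these samples. Then,
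$$
\|\mathbb M_i-\mathbb M_{i-1}\|_{\rm TV}=E\,\Big\|\int(P_\omega^1-P_\omega^0)\,\mathrm d\Pi(\omega)\Big\|_{\rm TV}.
$$

Under $\phi_p$, the coordinate $\xi$ is independent of all the variables $x^\top\vartheta_\omega$. For fixed $y$ and $\xi$, the Cauchy–Schwarz inequality gives
$$
E\,\Big|\int\frac D\phi(Z^\top\vartheta_\omega)\,\mathrm d\Pi(\omega)\Big|\le\Big(E\iint\Gamma(\omega,\omega')\,\mathrm d\Pi(\omega)\,\mathrm d\Pi(\omega')\Big)^{1/2},
$$
where $Z\sim\phi_p$ is independent of $\Pi$. Two conditionally independent draws from $\Pi$ have the same joint law as the true $\omega$ and one draw from $\Pi$. We can therefore apply (14) and (15). Summing over $y$ and $i$ and integrating over $\xi$ yields
$$
\|\mathbb M_n-\mathbb M_0\|_{\rm TV}\le Cn\big(e^{-k}+(k!)^{-1/4}+e^{-d/128}\big)\le1/n
$$
for large $n$, since $k,d\ge\log^2n$.

The support is $[d]$ under $\mathbb M_0$ and $[d+1]$ under $\mathbb M_n$. The two error probabilities of any $\hat S$ thus sum to at least $1-1/n$, and the theorem follows. ∎

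### A.4. Proof of Theorem 3

**Step 1: Gaussian lower bounds.** The class $\mathcal P$ contains $\phi_p$. For this design, we use standard testing arguments [11]; see [10, 23] for related bounds.

Let $B\le n$ and $\tau=c/\sqrt{nB}$, so that $B\tau\le1$. Compare $e_1$ with $\sqrt{1-\tau^2}\,e_1+\tau e_2$. The Kullback–Leibler divergence between labels with log-odds $a$ and $a+\Delta$ is at most $\Delta^2e^{|\Delta|-|a|}$. Here, $a=BZ_1$ and $|\Delta|\le B\tau|Z_2|+B\tau^2|Z_1|$ for independent standard normal $Z_1,Z_2$. The divergence per sample is thus at most $CB\tau^2$. For small $c$, Pinsker's inequality gives $\tau^*\ge c/\sqrt{nB}$. Together with Theorem 1(a), this proves part (a).

For the rest of the proof, let $B\ge L^8n/s$. Set $\epsilon=c(s-1)/n$, and consider
$$
\theta_\omega=\sqrt{1-\epsilon^2}\,e_1+\frac\epsilon{\sqrt{s-1}}\sum_{l=1}^{s-1}e_{2l+\omega_l}\qquad(\omega\in\{0,1\}^{s-1}).
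$$
We repeat Step 3 of Section A.3 with Gaussian designs and $\bar\theta=e_1$. The probability of recovering a uniform $\omega$ is at most $(e^{Cn\epsilon}2^{1-s})^{1/2}$, which is less than $3/4$ for small $c$. Hence,
$$
\tau^*\ge c\sqrt s/n.\tag{16}
$$

**Step 2: Lower bound in (b).** Let $\mu$ be the minimum in the definition of $\psi$. If $s<L^3$, then $\mu\le s/n\le L^2\sqrt s/n$, and (16) suffices. Otherwise, set
$$
s_*=n^{(2+2\alpha)/(3+2\alpha)},\qquad d_0=\max\{\min\{s,s_*\},\,n/B\}\le s.
$$
Then, $(d_0/n)^{1+\alpha}\ge\mu$ and $d_0^{-1/2}\ge\mu$. Let $d$ be the largest even integer below $\min\{s,L^8d_0\}$. It satisfies $d_0/2\le d\le L^8d_0$, $d\ge\log^2n$, and $d\ge(n/B)\log^7n$. Theorem 2 therefore applies with $\tau=\mu/L^{36}$. Combining this with (16) gives $\tau^*\ge L^{-60}\psi$.

**Step 3: Upper bound in (b).** We may assume that $\tau=L^{60}\psi\le1$. Set $s'=\min\{s,\lfloor\tau^{-2}\rfloor\}$, so that $\Theta(s,\tau)=\Theta(s',\tau)$. We apply Theorem 1 with $s'$ in place of $s$.

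If $B\le n/(s'L^{26})$, part (a) of that theorem applies, because $\psi\ge\sqrt s/n\ge1/\sqrt{nB}$. Otherwise, $\mu$ cannot equal $\sqrt{B/n}$, since this would give $s'\le n/(BL^{120})$. Thus, either $\mu=(s/n)^{1+\alpha}$, or $\mu=s_*^{-1/2}=(s_*/n)^{1+\alpha}$ and $s'\le s_*$. In both cases, $\sqrt{s'}/n+(s'/n)^{1+\alpha}\le\psi$, and part (b) applies. ∎
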